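\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\I}[1]{\mathbb{I}_{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Debiasing Explore-Then-Commit Using Bootstrap: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Gao and Xiong \cite{cgx} correct the bias of bandit sample means by rerunning the experiment on bootstrap rewards. Their main theorem concerns Explore-Then-Commit (ETC) with two Gaussian arms: the logarithms of the absolute bootstrap bias and the absolute true bias have a ratio that tends to one in probability. This paper proves the theorem from the definitions in about a page, including the bias formula. The proof uses no Taylor expansion and no case distinction. It also covers equal means, which the original statement allows but the original proof does not treat. We further give a short proof of the companion theorem for subgaussian rewards, and extend the main theorem to any number of Gaussian arms.
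\end{abstract}

\section{Introduction}

A bandit algorithm decides how often to sample an arm by looking at past rewards. An arm that starts badly is abandoned before its average can recover, while a lucky start is diluted by further samples. Sample means therefore tend to be too low \cite{nie,shin}. Chen, Gao and Xiong \cite{cgx} estimate this bias by fitting a reward distribution to each arm and running the same algorithm on the fitted arms. They call the fitted experiment the bootstrap world, and they justify the method by comparing it with the real world under ETC.

\textbf{Motivating Example.}
Two drugs have the same efficacy and unit-variance Gaussian responses. Each is given to $m$ patients, and the apparent winner is given to $m$ more. By Proposition~\ref{prop:gauss} below, each sample mean has bias $-1/(4\sqrt{\pi m})$. The bootstrap sees a spurious gap of $\hat t$ standard errors, and so multiplies this bias by roughly $e^{-\hat t^2/2}$. Consistency of the sample means does not make this factor tend to one. However, its logarithm is bounded in probability, whereas the logarithm of the absolute bias diverges. The example suggests measuring every error against the log-bias itself, without first finding the order of the log-bias.

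\textbf{Our Contribution.}
We turn this suggestion into a proof of Theorem~1 of \cite{cgx} for all means at once. There are three steps.
\begin{enumerate}
\item The sample size of an arm has only two possible values. This gives both an identity for the bias and the consistency of the estimates.
\item One linear regression evaluates the Gaussian bias $b$. It gives $-2\log|b|=t^2+L$, where $t$ is the gap in standard errors and $L\to\infty$.
\item Put $R^2=t^2+L$. Passing to the bootstrap world changes $t$ by $o_P(R)$ and $L$ by $o_P(1)$. Hence it changes $R^2$ by $o_P(R^2)$, which is the theorem.
\end{enumerate}

\textbf{Informal Result}: for Gaussian arms, the bootstrap recovers the logarithm of the size of the ETC bias with vanishing relative error, however close the means are.

The first step condenses arguments of \cite{cgx}, and the simplification lies in the other two. The second replaces a computation that treats a deterministic competitor first and then integrates over a Gaussian one by completing a square. The third replaces a stochastic Taylor expansion in four variables, together with its gradient and remainder estimates. That expansion also relies on the log-bias being of order $m$, which fails in the example above. For distinct means one could instead divide by $m$ and use the continuous mapping theorem. Dividing by $R^2$ is just as short and needs no such restriction.

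For subgaussian rewards, the inequality $x^+\le e^x$ removes the need for the lattice and nonlattice Edgeworth computations in \cite[Lemma~2]{cgx}. For more than two Gaussian arms, the third step still applies once $t$ is read as a distance. Neither addition is used in the proof of the main theorem, which is contained in Appendices~\ref{app:lemma}--\ref{app:main}.

\textbf{Related Work.}
The closest work is \cite{cgx}. The procedure, the bias identity in Lemma~\ref{lem:basic}, and the statements of Proposition~\ref{prop:gauss} and Theorems~\ref{thm:main} and~\ref{thm:sub} for fixed means are taken from there. We know of no other proof of those two theorems. The two-armed design is older in the clinical trials literature, where Coad \cite{coad} found the exact bias of the estimated treatment difference, including for normal responses with unequal variances.

For general bandit algorithms, \cite{nie,shin} study the sign of the bias. Wang, Chen and Lu \cite{wcl} find its leading term for stable index algorithms such as UCB1. Berman, Zhang and Zhao \cite{bzz} compare corrections for the winner's curse and discuss the failure of the ordinary bootstrap at equal means.

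Our tools are classical. Drawing all rewards in advance is a standard device \cite{ls}. The regression step is a case of Stein's covariance identity \cite{stein}. The subgaussian argument uses Chernoff's bound and the change of measure from the usual proof of Cram\'er's theorem \cite[Section~2.2]{dz}. Each is written out where it is used.

\textbf{Notations.}
Limits are taken as the exploration length $m$ tends to infinity. We write $U=O_P(r)$ if $U/r$ is bounded in probability, and $U=o_P(r)$ if $U/r\to0$ in probability. The standard normal density is $\phi$, and $x^+=\max(x,0)$.

\section{Problem Formulation}

Fix $K\ge2$ arms, whose reward laws $P_k$ have means $\mu_k$ and finite variances $\sigma_k^2$. Let $X_{k,i}\sim P_k$ be independent, and let the $i$th pull of arm $k$ return $X_{k,i}$. Take $m\ge2$ and any integer horizon $T=T(m)>Km$.

ETC first observes the exploration averages $Y_k=m^{-1}\sum_{i\le m}X_{k,i}$. It spends the remaining $T-Km$ rounds on an arm with the largest average, breaking ties by the smallest index. Let $A_k$ be the event that this arm is $k$, and put
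\[
n=m+T-Km,\qquad \rho=\frac{n-m}{n}\in\Big[\frac1{m+1},1\Big).
\]
The number $N_k$ of pulls of arm $k$ is $n$ on $A_k$ and $m$ otherwise. The final estimates and the real-world bias are
\[
\hat\mu_k=\frac1{N_k}\sum_{i\le N_k}X_{k,i},\qquad
\hat\sigma_k^2=\frac1{N_k}\sum_{i\le N_k}(X_{k,i}-\hat\mu_k)^2,\qquad
b_k=\E[\hat\mu_k]-\mu_k .
\]

\subsection{Multiplier Bootstrap}

Given the data, the Gaussian multiplier bootstrap of \cite{cgx} runs ETC with the same $m$ and $T$ on the laws $P_k^*=N(\hat\mu_k,\hat\sigma_k^2)$. If $\hat\mu_k^*$ is the final sample mean in such a run, the bootstrap bias is
\[
b_k^*=\E_{P^*}[\hat\mu_k^*]-\hat\mu_k ,
\]
and the corrected estimate is $\hat\mu_k-b_k^*$. In practice the expectation is approximated by simulation. As in the theorems of \cite{cgx}, we work with its exact value.

\section{Theoretical Results for ETC}

All that we need about the adaptive sampling is in the following lemma, proved in Appendix~\ref{app:lemma}.

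\begin{lemma}\label{lem:basic}
For every arm $k$,
\begin{gather}
b_k=-\rho\,\E\big[(Y_k-\mu_k)\I{A_k}\big],\label{eq:identity}\\
\hat\mu_k=\mu_k+O_P(m^{-1/2}),\qquad \hat\sigma_k^2=\sigma_k^2+o_P(1).\label{eq:consistent}
\end{gather}
This remains true if each reward law is shifted by an amount that depends on $m$.
\end{lemma}

\subsection{Two Arms with Gaussian Rewards}

Let $K=2$ and $P_k=N(\mu_k,\sigma_k^2)$, with at least one variance positive. Then $\rho=(T-2m)/(T-m)$. Define
\[
s=\sqrt{\sigma_1^2+\sigma_2^2},\qquad t=\frac{\sqrt m\,(\mu_1-\mu_2)}{s}.
\]

\begin{proposition}\label{prop:gauss}
For two Gaussian arms,
\[
b_k=-\frac{\rho\,\sigma_k^2}{s\sqrt m}\,\phi(t).
\]
\end{proposition}

The choice of arm depends only on $Y_1-Y_2$, so the proof in Appendix~\ref{app:gauss} regresses $Y_k$ on this difference. The bootstrap arms are Gaussian too, and the same formula with estimated parameters gives $b_k^*$. Thus $\log|b_k|$ and $\log|b_k^*|$ are exactly the quantities called $g_k(\mu_1,\mu_2,\sigma_1^2,\sigma_2^2)$ and $g_k(\hat\mu_1,\hat\mu_2,\hat\sigma_1^2,\hat\sigma_2^2)$ in \cite{cgx}. They are defined, almost surely, precisely when $\sigma_k>0$.

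\begin{theorem}[Theorem 1 of \cite{cgx}]\label{thm:main}
For two Gaussian arms, any horizons $T>2m$, and each $k\in\{1,2\}$ with $\sigma_k>0$,
\[
\frac{\log|b_k^*|}{\log|b_k|}\longrightarrow1\quad\text{in probability}.
\]
The means may be equal, and they may vary with $m$ while the variances stay fixed.
\end{theorem}

Since the sequences of means and horizons are arbitrary, the convergence is uniform in both. The proof, in Appendix~\ref{app:main}, rests on one observation. Estimation perturbs $t$ by a vanishing fraction of itself plus a bounded amount, and both are negligible next to $\sqrt{-2\log|b_k|}$.

\subsection{General Rewards}\label{sec:general}

We now take the second setting of \cite{cgx}. There are two arms, and arm two always pays $\mu_2$. Arm one has variance $\sigma_1^2>0$ and is subgaussian with variance proxy $a^2$, that is,
\[
\eta(h):=\log\E[e^{hX_{1,1}}]\le h\mu_1+\tfrac12a^2h^2\qquad(h\in\R).
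\]
As in \cite{cgx}, assume that $\eta'(\zeta)=\mu_2$ for some $\zeta$. By convexity, the Legendre--Fenchel transform of $\eta$ at $\mu_2$ is
\[
\lambda:=\sup_h\{h\mu_2-\eta(h)\}=\zeta\mu_2-\eta(\zeta).
\]
We also assume $\mu_1\ne\mu_2$, since otherwise $\lambda=0$ and the ratio $\hat\lambda/\lambda$ below is undefined.

\begin{proposition}\label{prop:sub}
In this setting, let $p_m$ be the probability that ETC commits to the arm with the smaller mean. Then
\begin{equation}\label{eq:sandwich}
0\le-\frac{b_1}{\rho}-|\mu_1-\mu_2|\,p_m\le\frac{e^{-m\lambda}}{m|\zeta|},
\end{equation}
and $-m^{-1}\log|b_1|\to\lambda$.
\end{proposition}

The proof is in Appendix~\ref{app:sub}. By \eqref{eq:sandwich}, any asymptotic formula $p_m\sim c\,m^{-1/2}e^{-m\lambda}$ transfers directly to the bias. Inserting the Bahadur--Rao formula, as is done in \cite[Proposition~2]{cgx}, therefore gives the prefactor without a separate expansion. The next theorem needs only the exponent.

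\begin{theorem}[Theorem 2 of \cite{cgx}]\label{thm:sub}
In the same setting, let $\hat\lambda=(\hat\mu_1-\mu_2)^2/(2\hat\sigma_1^2)$. Both $\hat\lambda/\lambda$ and $\log|b_1^*|/\log|b_1|$ converge in probability to
\[
\frac{(\mu_1-\mu_2)^2}{2\sigma_1^2\lambda}\le\frac{a^2}{\sigma_1^2}.
\]
\end{theorem}

The ratios may be defined arbitrarily on $\{\hat\sigma_1=0\}$, an event whose probability tends to zero. The inequality comes from trying a single $h$ in the definition of $\lambda$; see Appendix~\ref{app:subthm}.

\subsection{Multiple Arms with Gaussian Rewards}

The analysis in \cite{cgx} stops at two arms, noting that an explicit bias formula is hard to obtain for more. Our argument tolerates an error of $o_P(R^2)$ in the log-bias, so it does not need one.

\begin{theorem}\label{thm:many}
Fix $K\ge2$ Gaussian arms with positive variances. For any horizons $T>Km$ and every arm $k$, $\log|b_k^*|/\log|b_k|\to1$ in probability. The means may be tied and may vary with $m$.
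\end{theorem}

In Appendix~\ref{app:many}, $t$ becomes the distance, in standard errors, from the mean vector to the set where arm $k$ is tied for first place.

\section{Conclusions, Limitations and Future Research}

The agreement of the two log-biases follows from one Gaussian regression and the usual accuracy of sample moments. Neither differentiability of the bias nor a gap between the means is needed.

The results share the main limitations of \cite{cgx}. They compare the biases only on a logarithmic scale, and they ignore simulation error. Lemma~\ref{lem:basic} also depends on ETC making a single adaptive decision. For stable index algorithms, the expansions of \cite{wcl} might take the place of Proposition~\ref{prop:gauss}, but they would have to hold uniformly over the fitted parameters. We have not pursued this.

\newpage
\appendix

\section{Proof of Lemma \ref{lem:basic}}\label{app:lemma}

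\begin{proof}
Let $Y_k'$ be the average of $X_{k,m+1},\dots,X_{k,n}$. Then
\[
\hat\mu_k=Y_k+\rho\,(Y_k'-Y_k)\I{A_k}.
\]
Both averages have mean $\mu_k$, and $Y_k'$ is independent of $A_k$. Taking expectations gives \eqref{eq:identity}.

Let $e_j$ be the absolute error of the sample mean of $X_{k,1},\dots,X_{k,j}$. Since $N_k\in\{m,n\}$, we have $e_{N_k}\le e_m+e_n$. The sizes $n>m$ are deterministic, so this sum is $O_P(m^{-1/2})$ by Chebyshev's inequality. The same bound holds for the error of the sample variance, and there the sum is $o_P(1)$ by the weak law of large numbers. Shifting the rewards changes neither sum.
\end{proof}

\section{Proof of Proposition \ref{prop:gauss}}\label{app:gauss}

\begin{proof}
By symmetry, take $k=1$. The variable $Z=\sqrt m\,(Y_1-Y_2)/s-t$ is standard normal, and $A_1=\{Z\ge-t\}$. The pair $(Y_1,Z)$ is Gaussian with covariance $c=\sigma_1^2/(s\sqrt m)$, so $\E[Y_1-\mu_1\mid Z]=cZ$. By \eqref{eq:identity} and $z\phi(z)=-\phi'(z)$,
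\[
b_1=-\rho c\int_{-t}^\infty z\phi(z)\,dz=-\rho c\,\phi(t).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Proposition~\ref{prop:gauss}, applied in each world, gives
\[
-2\log|b_k|=t^2+L,\qquad -2\log|b_k^*|=\hat t^{\,2}+\hat L,\qquad
L=\log\frac{2\pi ms^2}{\rho^2\sigma_k^4},
\]
where hats indicate estimated means and variances. The factors $m$ and $\rho$ cancel in $\hat L-L$, so \eqref{eq:consistent} yields
\begin{equation}\label{eq:perturb}
\hat L=L+o_P(1),\qquad \hat t=\frac{st+O_P(1)}{\hat s}=(1+o_P(1))\,t+O_P(1).
\end{equation}
Since $\rho<1$, we have $L\to\infty$. For large $m$ put $R=\sqrt{t^2+L}$, so that $|t|\le R$ and $R\to\infty$. Then \eqref{eq:perturb} gives $\hat t=t+o_P(R)$. Squaring and adding $\hat L$, we get $\hat t^{\,2}+\hat L=R^2+o_P(R^2)$. Divide by $R^2$.
\end{proof}

\section{Proof of Proposition \ref{prop:sub}}\label{app:sub}

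\begin{proof}
Let $W$ be the event of committing to the worse arm, and put $V=m\zeta(Y_1-\mu_2)$. Since $\eta'$ is increasing and $\eta'(0)=\mu_1$, the sign of $\zeta$ is that of $\mu_2-\mu_1$. Hence $\{V>0\}\subseteq W\subseteq\{V\ge0\}$. The event $A_1$ is $W$ if $\zeta>0$ and its complement if $\zeta<0$. As $Y_1-\mu_1$ has mean zero, \eqref{eq:identity} gives
\[
-\frac{b_1}{\rho}=\operatorname{sign}(\zeta)\,\E[(Y_1-\mu_1)\I{W}]
=|\mu_1-\mu_2|\,p_m+\frac{\E[V^+]}{m|\zeta|}.
\]
Both $\E[V^+]$ and $p_m$ are at most $\E[e^V]=e^{-m\lambda}$. In particular, \eqref{eq:sandwich} holds.

Under the probability measure $dQ=e^{V+m\lambda}\,d\PR$, the rewards $X_{1,1},\dots,X_{1,m}$ are i.i.d. Their common law does not depend on $m$, and has mean $\eta'(\zeta)=\mu_2$ and variance $\eta''(\zeta)\in(0,\infty)$. We have
\[
p_m\ge\PR(0<V\le\sqrt m)\ge e^{-m\lambda-\sqrt m}\,Q(0<V\le\sqrt m),
\]
and the last probability has a positive limit by the central limit theorem. Thus $p_m=e^{-m\lambda+o(m)}$. By \eqref{eq:sandwich} and $1/(m+1)\le\rho<1$, the same holds for $|b_1|$.
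\end{proof}

\section{Proof of Theorem \ref{thm:sub}}\label{app:subthm}

\begin{proof}
Choosing $h=(\mu_2-\mu_1)/a^2$ gives
\[
\lambda\ge h(\mu_2-\mu_1)-\tfrac12a^2h^2=\frac{(\mu_1-\mu_2)^2}{2a^2}>0.
\]
By \eqref{eq:consistent}, $\hat\lambda\to(\mu_1-\mu_2)^2/(2\sigma_1^2)$ in probability. This proves the claim for $\hat\lambda/\lambda$. Proposition~\ref{prop:gauss} in the bootstrap world, with $1/(m+1)\le\rho<1$, gives $-\log|b_1^*|=m\hat\lambda+O_P(\log m)$. Proposition~\ref{prop:sub} gives $-\log|b_1|=m\lambda+o(m)$. The two ratios therefore have the same limit.
\end{proof}

\section{Proof of Theorem \ref{thm:many}}\label{app:many}

\begin{proof}
For $z=(z_j)_{j\ne k}\in\R^{K-1}$, define
\[
w(z)=\max_{j\ne k}\frac{\sqrt m\,(\mu_j-\mu_k)+\sigma_jz_j}{\sigma_k},\qquad
f(z)=\sqrt{\|z\|^2+w(z)^2},\qquad t=\min_z f(z).
\]
The variables $Z_j=\sqrt m\,(Y_j-\mu_j)/\sigma_j$ are independent standard normals. Up to a null set, $A_k$ is the event $Z_k>w((Z_j)_{j\ne k})$. Integrating out $Z_k$ in \eqref{eq:identity} gives
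\[
|b_k|=\frac{\rho\,\sigma_k}{\sqrt m\,(2\pi)^{K/2}}\int_{\R^{K-1}}e^{-f(z)^2/2}\,dz .
\]
The function $f$ is Lipschitz with constant $\ell=1+\max_j\sigma_j/\sigma_k$. Hence $f\le t+\ell$ on a unit ball around a minimizer, which bounds the integral from below. For an upper bound, $f\ge t$ and $f\ge\|z\|$ give
\[
f^2\ge t^2+(f-t)^2\ge t^2+2(f-t)-1\ge t^2-2t-1+2\|z\|,
\]
and $e^{-\|z\|}$ is integrable. Consequently, for a constant $C$ that depends only on $K$,
\begin{equation}\label{eq:many}
\big|2\log|b_k|+t^2+L\big|\le C\ell^2(1+t),\qquad L=\log\frac{m}{\rho^2\sigma_k^2}.
\end{equation}
The same inequality holds for $b_k^*$ with estimated parameters. By \eqref{eq:consistent}, $\hat\ell=O_P(1)$ and $\hat L=L+o_P(1)$.

The substitution $y_j=\mu_j+\sigma_jz_j/\sqrt m$ for $j\ne k$ shows that $t/\sqrt m$ is the distance from $\mu$ to the fixed set $\{y\in\R^K:y_k=\max_{j\ne k}y_j\}$ in the norm $(\sum_jx_j^2/\sigma_j^2)^{1/2}$. Estimating the variances multiplies all distances by factors between $\min_j\sigma_j/\hat\sigma_j$ and $\max_j\sigma_j/\hat\sigma_j$. Moving $\mu$ to $\hat\mu$ then changes the distance by $O_P(m^{-1/2})$, by the triangle inequality. Thus $\hat t=(1+o_P(1))t+O_P(1)$.

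With $R^2=t^2+L$, it follows as in Appendix~\ref{app:main} that $\hat t^{\,2}+\hat L=R^2+o_P(R^2)$. The right side of \eqref{eq:many} is $O_P(R)$ in both worlds, and $R\to\infty$. Hence $-2\log|b_k|$ and $-2\log|b_k^*|$ both equal $R^2(1+o_P(1))$.
\end{proof}

\end{document}
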